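\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{natbib}
\newcommand{\eps}{\varepsilon}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\Av}{\mathbb{A}}
\newcommand{\ct}{c_{\mathrm{tail}}}
\newcommand{\cra}{c_{\mathrm{rate}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}

\begin{document}
\title{{\bf\Large The Price of Arbitrary Dependence in Sequential Control of False Discoveries and Nondiscoveries}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many observations are needed to test $K$ data streams when false discoveries and nondiscoveries must be controlled at fixed levels under arbitrary dependence. Suppose that each stream admits sequential tests with arbitrarily small error probabilities, and that some streams may be sampled ahead of the others. We give a procedure that controls the false discovery and nondiscovery rates for every $K$ and every joint distribution. If the streams are in fact independent draws from an unknown population, and the component tests satisfy a mild cost condition, its expected total sample size is within $o(K)$ of that of the best procedure that knows the population and relies on independence. For the requirement that both error \emph{proportions} be bounded with probability $1-1/K$, we find the exact order of the remaining price. With simple hypotheses and a fixed signal proportion that makes sampling necessary, the optimal expected total on independent streams is $cK+O((K\log K)^{1/2})$ if validity is required only there, and $cK+\Theta(K^{2/3}(\log K)^{1/3})$ if it is required under arbitrary dependence. If, in addition, all active streams must be sampled in lockstep, it is $\Theta(K\log K)$.
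\end{abstract}

\section{Introduction}\label{sec:intro}

When many hypotheses are tested on accumulating data, sampling can continue until both kinds of error are under control. The Sequential BH Procedure of \citet{BS}, a sequential form of the step-up rule of \citet{BH}, stops each of $K$ data streams at its own time. It bounds the false discovery rate (FDR) and false nondiscovery rate (FNR) using only marginal error probabilities. Under arbitrary dependence its guarantee requires dividing the nominal levels by $\Delta=\sum_{k\le K}1/k$, as in \citet{BY}. Its authors measure its total sample size by simulation, and suggest that the factor $\Delta$ may be unnecessary for large $K$.

Behind that work are two questions that refer to no particular procedure. How many observations does it take to control both errors at fixed levels? And how many more does it take if nothing may be assumed about the dependence? We answer both to first order, and for tail control we find the exact order of the extra cost. The answer to the second question turns on whether a few streams may be given a head start.

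Section~\ref{sec:control} introduces the \emph{Audited Procedure}. It examines a vanishing random fraction of the streams closely, and uses them to select and certify a sequential test for the rest. One version controls FDR and FNR. Another bounds the false discovery and nondiscovery proportions with high probability. Both guarantees hold for every $K$ under arbitrary dependence, provided each stream has tests of arbitrarily small error. Section~\ref{sec:opt} shows, under a mild condition on the cost of these tests, that both versions have asymptotically minimal sample size per stream when the streams are drawn independently from an unknown population. The comparison is with all procedures, including those that know the population and are valid nowhere else. For the high probability version, optimality extends to exchangeable streams, conditionally on the latent variable.

Section~\ref{sec:simple} treats simple hypotheses with finite information numbers and a fixed signal proportion that makes sampling necessary. If both error proportions must be bounded with probability $1-1/K$, the smallest expected total sample size on independent streams is as follows.
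\begin{center}
\begin{tabular}{lll}
\hline
Validity required under & Sampling & Expected total\\ \hline
the known independent model & unrestricted & $cK+O((K\log K)^{1/2})$\\
arbitrary dependence & unrestricted & $cK+\Theta(K^{2/3}(\log K)^{1/3})$\\
arbitrary dependence & lockstep & $\Theta(K\log K)$\\ \hline
\end{tabular}
\end{center}
Lockstep sampling is the scheme of the Sequential BH Procedure, in which all active streams advance together and none is resumed. An example shows that lockstep procedures which decide on each stream when they drop it can also lose a constant factor under FDR and FNR control.

Earlier work has mostly treated robustness and optimality separately. On the side of robustness, \citet{B18} controls tail probabilities of the error proportions, and \citet{HB24} reduce the dependence correction for step-down rules. The e-BH procedure of \citet{WR} needs no harmonic factor. It can be used sequentially when its inputs are valid in a common filtration or are suitably adjusted \citep{XWR,WDR}, and \citet{LMRW} bound the cost of finding all signals under anytime FDR control, with Gaussian bounds that match up to logarithmic factors. On the side of optimality, \citet{HB21}, \citet{LS} and \citet{XF} consider independent streams as the error levels tend to zero. At fixed levels, \citet{WS} derive an oracle thresholding rule in a two-group model, and \citet{RDB} obtain asymptotic FDR and FNR control in such a model with a common stopping time. We know of no earlier procedure that attains the optimal constant at fixed levels while being valid under arbitrary dependence.

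Several of our tools are familiar. Checking a cheap classification against a reliable one on a random subsample goes back at least to \citet{Ten}, and \citet{LTR} apply it to lists of discoveries. Selecting a rule by confidence bounds on labeled data is the principle of \citet{LTT} and \citet{CIZ}. Here the labels come from the streams themselves, and their cost is kept down by the multilevel device of \citet{Giles}. Our lower bound on the price of dependence ends with a change of measure of the kind used by \citet{KCG}. Its new ingredient is a coupling of the streams that can be detected only by taking observations that an efficient procedure must avoid.

\section{Motivating Example: Screening Stored Specimens}\label{sec:ex}

Suppose that $K$ markers can be assayed on a bank of specimens, at unit cost per assay. Let $X_n^{(k)}$ be the reading of marker $k$ on specimen $n$. For each $k$ the readings are i.i.d.\ $N(\theta^{(k)},1)$, and we test $\theta^{(k)}\le0$ against $\theta^{(k)}\ge\theta_1>0$. Different markers are dependent in an unknown way. One possibility is
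\begin{equation}\label{factor}
X_n^{(k)}=\theta^{(k)}+\sqrt{\rho}\,F_n+\sqrt{1-\rho}\,e_n^{(k)},\qquad 0\le\rho<1,
\end{equation}
with independent standard normal variables $F_n$ and $e_n^{(k)}$.

At levels $\alpha/\Delta$ and $\beta/\Delta$, the Sequential BH Procedure errs on any given marker with probability $O(1/\log K)$. When $\rho=0$ and $\theta^{(k)}\in\{0,\theta_1\}$, the lower bound of \citet{Wald} therefore forces it to use at least of order $K\log\log K$ assays. But the laboratory need not run the assays in lockstep. It can read a few markers on many specimens before starting the others. We return to this example in Section~\ref{sec:opt}.

\section{Control of False Discoveries and Nondiscoveries}\label{sec:control}

\subsection{General Notation and Setup}

For $k\in[K]=\{1,\ldots,K\}$, where $K\ge2$, let $X^{(k)}=(X_1^{(k)},X_2^{(k)},\ldots)$ be a stream of Euclidean observations. Its law is determined by a parameter $\theta^{(k)}$, possibly infinite dimensional. The null hypothesis is true if $\theta^{(k)}\in H^{(k)}$, and false if $\theta^{(k)}$ lies in a disjoint set $G^{(k)}$. A statement holds \emph{under arbitrary dependence} if it holds for all parameter values and all joint laws of the streams with the corresponding marginal laws.

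At each step a \emph{procedure} either takes the next observation from a stream of its choice, or stops and accepts or rejects every null hypothesis. It may use past observations and independent randomization. Let $N^{(k)}$ be the number of observations taken from stream $k$, and $N=\sum_kN^{(k)}$. Let $R$ and $S=K-R$ count the rejections and acceptances, $V$ the true nulls rejected, and $U$ the false nulls accepted. Put $\mathrm{FDP}=V/(R\vee1)$ and $\mathrm{FNP}=U/(S\vee1)$. For $\alpha,\beta,\gamma\in(0,1)$ we consider \emph{rate control},
\begin{equation}\label{rate}
\mathrm{FDR}=E(\mathrm{FDP})\le\alpha\quad\text{and}\quad\mathrm{FNR}=E(\mathrm{FNP})\le\beta,
\end{equation}
and \emph{tail control},
\begin{equation}\label{tail}
P(\mathrm{FDP}>\alpha\text{ or }\mathrm{FNP}>\beta)\le\gamma.
\end{equation}
We call the event in \eqref{tail} \emph{failure}.

A \emph{test} $\delta=(\tau,D)$ acts on a single stream. It consists of an almost surely finite stopping time $\tau\ge0$ and a decision $D$, equal to $1$ for rejection and $0$ for acceptance. It may use a uniform variable $X_0^{(k)}$, which the statistician generates independently for each stream at no cost. The tests that accept and reject without sampling are denoted by $\delta_A$ and $\delta_R$.

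For error control we assume only that each stream has \emph{reference tests} $(T_j^{(k)},Y_j^{(k)})$, $j\ge1$, such that
\begin{equation}\label{ref}
P_{\theta^{(k)}}(Y_j^{(k)}=1)\le2^{-j}\ \text{ on }H^{(k)},\qquad
P_{\theta^{(k)}}(Y_j^{(k)}=0)\le2^{-j}\ \text{ on }G^{(k)}.
\end{equation}
This is the kind of marginal information that the Sequential BH Procedure uses. Set $Y_0^{(k)}=0$.

\subsection{The Audited Procedure}

Choose an audit size $m\in[K]$ and a finite \emph{menu} $\mD$ of tests that contains $\delta_A$ and $\delta_R$. Nothing need be known about the error probabilities of the tests in $\mD$. Let
\[
J=\lceil\log_2(2K/\gamma)\rceil,\qquad L=\log(14J|\mD|/\gamma),\qquad m_j=\lceil m/j^3\rceil\quad(j\in[J]).
\]
\begin{enumerate}
\item Draw $k_1,\ldots,k_m$ from $[K]$ at random without replacement. Run every test in $\mD$ on these streams. For each $j\in[J]$, run reference test $j$ on streams $k_1,\ldots,k_{m_j}$. All tests on a stream read the same observations, starting from the first.

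\item Write $\Av_j[f]=m_j^{-1}\sum_{i\le m_j}f^{(k_i)}$. For $\delta=(\tau,D)\in\mD$ compute $\hat t=\Av_1[\tau]$, $\hat r=\Av_1[D]$ and
\[
\hat v=\hat r-\sum_{j=1}^J\Av_j[D(Y_j-Y_{j-1})],\qquad
\hat u=\sum_{j=1}^J\Av_j[(1-D)(Y_j-Y_{j-1})].
\]
With $\hat d_j=\Av_j[\,|Y_j-Y_{j-1}|\,]$, put
\[
\eps=\sqrt{\frac Lm}+\sum_{j=1}^J\left(\sqrt{\frac{2\hat d_jL}{m_j}}+\frac{4L}{m_j}\right),
\]
\[
\bar x(\delta)=\frac{(\hat v+\eps)^+}{\hat r-\eps},\qquad
\bar y(\delta)=\frac{(\hat u+\eps)^+}{1-\hat r-\eps}.
\]
A ratio whose denominator is not positive is set to $1$, except that $\bar x(\delta_A)=\bar y(\delta_R)=0$.

\item Select a test $\hat\delta$.
\begin{enumerate}
\item \emph{Tail version.} Minimize $\hat t(\delta)$ over those $\delta\in\mD$ with $\bar x(\delta)\le\alpha$ and $\bar y(\delta)\le\beta$.
\item \emph{Rate version.} Minimize $\sum_\delta q_\delta\hat t(\delta)$ over probability vectors $q$ on $\mD$ with $\sum_\delta q_\delta\bar x(\delta)\le\alpha-\gamma$ and $\sum_\delta q_\delta\bar y(\delta)\le\beta-\gamma$. Draw $\hat\delta$ from the minimizer.
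\end{enumerate}
Break ties by a fixed rule. If the constraints cannot be met, let $\hat\delta$ be reference test $J$.

\item Apply $\hat\delta$ to all $K$ streams, reusing the audit observations, and report its decisions.
\end{enumerate}

We make three remarks before stating the error control.
\begin{enumerate}[(A)]
\item The confidence bounds $\bar x$ and $\bar y$ draw their validity from the random choice of $k_1,\ldots,k_m$ and from \eqref{ref}. This is why the joint law of the streams plays no part.
\item Running reference test $J$ on every audited stream would typically cost of order $m\log K$ observations. The telescoping sums reduce this to order $m$, which is needed for the sharp rate in Section~\ref{sec:simple}.
\item There are only two phases, and within each the streams can be sampled in parallel. The unaudited streams simply start late.
\end{enumerate}

\begin{theorem}\label{thm:valid}
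Suppose that \eqref{ref} holds. For every $K$, $m$ and $\mD$, and under arbitrary dependence, the tail version of the Audited Procedure satisfies \eqref{tail}. If $\gamma\le\min(\alpha,\beta)$, the rate version satisfies \eqref{rate}.
\end{theorem}

All proofs are in the Appendix. From now on $\alpha$ and $\beta$ are fixed, and the procedure uses
\begin{equation}\label{tuning}
\gamma=\min(\alpha,\beta,1/K),\qquad m=\lceil K^{2/3}(\log K)^{1/3}\rceil.
\end{equation}

\section{Asymptotically Minimal Sample Size}\label{sec:opt}

Suppose that the streams have a common sample space and common reference tests, and that each null hypothesis is either true or false. Let the \emph{label} $Z^{(k)}$ be $1$ if it is false and $0$ if it is true. We evaluate sample size when the pairs $(Z^{(k)},X^{(k)})$ are i.i.d.\ from a law $\nu$. This allows composite hypotheses, any distribution of effects and nuisance parameters, and any dependence within a stream. We assume that
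\begin{equation}\label{cost}
\nu(Y_j\ne Z)\to0\quad\text{and}\quad E_\nu T_j\text{ is bounded by a polynomial in }j.
\end{equation}
The first part follows from \eqref{ref}. For sequential probability ratio tests (SPRTs), $E_\nu T_j=O(j)$.

For a test $\delta$ define
\[
t=E_\nu\tau,\qquad r=\nu(D=1),\qquad v=\nu(D=1,Z=0),\qquad u=\nu(D=0,Z=1),
\]
and let $x=v/r$ and $y=u/(1-r)$, with $0/0=0$. A \emph{lottery} is a finitely supported probability distribution $q$ on tests. Put
\begin{align*}
\ct(\nu)&=\inf\{t(\delta):x(\delta)\le\alpha,\ y(\delta)\le\beta\},\\
\cra(\nu)&=\inf\Big\{\sum q_\delta t(\delta):\sum q_\delta x(\delta)\le\alpha,\ \sum q_\delta y(\delta)\le\beta\Big\}.
\end{align*}
Both are single-stream problems. Lotteries enter because FDR and FNR are expectations of ratios. The same convexification was found for fixed samples by \citet{NW}.

One sequence of menus serves for every $\nu$. List as $\delta_1,\delta_2,\ldots$ the tests with bounded $\tau$ for which every event $\{\tau=n,D=d\}$ is a finite union of half-open rectangles in $(X_0,\ldots,X_n)$ with rational or infinite endpoints. The \emph{universal menu} consists of $\delta_A$, $\delta_R$, and those $\delta_i$, $i\le K$, that never take more than $\log K$ observations.

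\begin{theorem}\label{thm:opt}
Let the pairs $(Z^{(k)},X^{(k)})$ be i.i.d.\ from a law $\nu$ satisfying \eqref{cost}, and let $K\to\infty$ along any sequence.
\begin{enumerate}[(i)]
\item With \eqref{tuning} and the universal menu, $\limsup EN/K\le\cra(\nu)$ for the rate version, and $\limsup EN/K\le\ct(\nu)$ for the tail version.
\item Consider any procedures, which may depend on $\nu$. If $\limsup\mathrm{FDR}\le\alpha$ and $\limsup\mathrm{FNR}\le\beta$ in this one model, then $\liminf EN/K\ge\cra(\nu)$. If their failure probability in this model tends to zero, then $\liminf EN/K\ge\ct(\nu)$.
\end{enumerate}
\end{theorem}

Thus ignorance of $\nu$ and validity under arbitrary dependence together cost $o(K)$ observations. The procedure also takes advantage of dependence when it is present. By de Finetti's theorem, the conditional independence assumed next holds for every infinite exchangeable sequence of pairs.

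\begin{corollary}\label{cor:exch}
Let the pairs be conditionally i.i.d.\ from $\nu_\xi$ given a latent variable $\xi$. Suppose that, unconditionally, $P(Y_j\ne Z)\le2^{-j}$ and $ET_j$ is bounded by a polynomial in $j$. Then Theorem~\ref{thm:opt}(i) holds almost surely with $E(N\mid\xi)$ and $\nu_\xi$ in place of $EN$ and $\nu$. Conversely, any procedures whose unconditional failure probability tends to zero, even if they are told $\xi$, satisfy
\[
P\{E(N\mid\xi)/K<\ct(\nu_\xi)-\eta\}\to0\quad\text{for every }\eta>0.
\]
\end{corollary}

In the example of Section~\ref{sec:ex}, let the $\theta^{(k)}$ be drawn independently from an unknown distribution on $(-\infty,0]\cup[\theta_1,\infty)$. Use SPRTs of $0$ against $\theta_1$ as reference tests, and take $\xi=(F_1,F_2,\ldots)$ in \eqref{factor}. Given $\xi$ the shared terms can be subtracted, so both constants equal those for independent streams with variance $1-\rho$. The procedure attains them conditionally on almost every $\xi$. It is told neither the effect distribution nor that a shared factor exists, and it remains valid if \eqref{factor} is wrong.

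\section{Simple Hypotheses and the Price of Dependence}\label{sec:simple}

Now let each stream be i.i.d.\ with density $f_0$ under its null hypothesis and $f_1$ under its alternative. Assume that both Kullback--Leibler numbers are positive and finite, and call the larger one $I$. Let $\Lambda_n=\sum_{i\le n}\log(f_1/f_0)(X_i)$. Reference test $j$ is the SPRT with boundaries $\pm j\log2$, which satisfies \eqref{ref}.

Let $\nu_\pi$ be the law of $(Z,X)$ when $P(Z=1)=\pi$, let $E_\pi$ refer to $K$ independent copies, and write $c(\pi)=\ct(\nu_\pi)$. We assume that
\begin{equation}\label{range}
\omega_0=\min(\pi-\beta,\ 1-\alpha-\pi)>0.
\end{equation}
Otherwise $\delta_A$ or $\delta_R$ shows that $c(\pi)=0$. Call a procedure \emph{robust} if it satisfies \eqref{tail} with $\gamma=1/K$ under arbitrary dependence.

\subsection{Unrestricted Sampling}

\begin{theorem}\label{thm:price}
In the setting of this section, the following hold for all large $K$.
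\begin{enumerate}[(i)]
\item Among procedures required to satisfy \eqref{tail} with $\gamma=1/K$ only for independent copies of $\nu_\pi$,
\[
Kc(\pi)-O(1)\le\inf E_\pi N\le Kc(\pi)+O\big((K\log K)^{1/2}\big).
\]
\item There are menus of size $O(K^4)$ and a constant $C$, none depending on $\pi$, for which the tail version of the Audited Procedure is robust and
\[
E_\pi N\le Kc(\pi)+CK^{2/3}(\log K)^{1/3}
\]
for every $\pi$ satisfying \eqref{range}.
\item For each such $\pi$ there is $C_\pi>0$ such that every robust procedure, even one designed for this $\pi$, has
\[
E_\pi N\ge Kc(\pi)+C_\pi K^{2/3}(\log K)^{1/3}.
\]
\end{enumerate}
\end{theorem}

The reason for (iii) is as follows. An efficient procedure rarely samples a stream once its likelihood ratio has left a wide interval. One can change the relation between labels and data by an amount $s$, in either direction, without changing the law of the data up to that exit. A single hidden coin that chooses the direction for all streams leaves every marginal law intact. A robust procedure must either allow for the change, at a cost of order $Ks$, or rule it out, at a cost of order $s^{-2}\log K$. The two costs balance at $s=(K^{-1}\log K)^{1/3}$.

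\subsection{Lockstep Sampling}

A \emph{lockstep} procedure takes, in round $n$, the $n$th observation of every stream in a set $\mI_n$. The set is chosen from the data of earlier rounds, and $\mI_1\supseteq\mI_2\supseteq\cdots$. Decisions may be postponed until all sampling has ended.

\begin{theorem}\label{thm:lock}
In the setting of this section, every sequence of robust lockstep procedures has
\[
E_\pi N\ge\Big(\frac{\omega_0}{4I}-o(1)\Big)K\log K.
\]
\end{theorem}

Applying reference test $J$ to every stream attains the order $K\log K$. In lockstep, therefore, robust control of the error proportions has the same order of cost as familywise control. For rate control we have the following example, which concerns the class of procedures to which the Sequential BH Procedure belongs.

\begin{proposition}\label{prop:lock}
Let $\alpha=\beta<1/12$ and $\pi=1/2$, and let $f_0$ and $f_1$ be Bernoulli with means $\alpha$ and $1-\alpha$. Then $\cra(\nu_\pi)\le1$. If lockstep procedures decide on each stream when they drop it and satisfy \eqref{rate} under arbitrary dependence, then $\liminf E_\pi N/K\ge3/2-6\alpha>1$.
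\end{proposition}

\section{Discussion}

With sequential data the truth about a few hypotheses can be bought, and a random sample of it replaces assumptions about the joint distribution. This requires that sampling a stream can be delayed. It suits stored specimens and separate experiments, but not trials in which a measurement is lost unless it is taken at once.

Error control is exact for every $K$, but the sample size results are asymptotic. The constants in $\eps$ and the universal menu were chosen for short proofs, and they would need refinement to be useful at practical values of $K$. We have not determined the second-order price of dependence for rate control, which may be smaller than for tail control. Finally, Theorems~\ref{thm:price}(iii) and \ref{thm:lock} use couplings that link observations of different streams at different times, as the model of \citet{BS} permits. We do not claim these lower bounds when the vectors $(X_n^{(1)},\ldots,X_n^{(K)})$ are known to be i.i.d.\ over $n$.

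\section*{Appendix: Proofs}

\subsection*{Proof of Theorem~\ref{thm:valid}}

\begin{lemma}\label{lem:audit}
Either condition on all the streams, including the $X_0^{(k)}$, and let $\Av$ denote the average over $[K]$, or suppose that the streams are i.i.d.\ and let $\Av$ denote expectation. With probability at least $1-\gamma/2$, for every $\delta\in\mD$,
\[
|\hat r-\Av[D]|\le\eps,\quad|\hat v-\Av[D(1-Y_J)]|\le\eps,\quad|\hat u-\Av[(1-D)Y_J]|\le\eps.
\]
\end{lemma}

\begin{proof}
The inequalities used below rest on moment generating functions. They therefore hold for sampling without replacement as well as for i.i.d.\ sampling \citep[Theorem~4]{Hoef}.

Let $d_j=\Av[\,|Y_j-Y_{j-1}|\,]$, and let $f$ be $D(Y_j-Y_{j-1})$ or $(1-D)(Y_j-Y_{j-1})$. Then $|f|\le1$ and $\Av[f^2]\le d_j$. By Bernstein's inequality,
\[
|\Av_j[f]-\Av[f]|\le\sqrt{2d_jL/m_j}+4L/(3m_j)
\]
except with probability $2e^{-L}$. By Chernoff's bound, $\hat d_j\ge d_j-\sqrt{2d_jL/m_j}$ except with probability $e^{-L}$, and then $d_j^{1/2}\le\hat d_j^{1/2}+(2L/m_j)^{1/2}$. So the displayed error is at most the $j$th summand of $\eps$. Also $|\hat r-\Av[D]|\le\sqrt{L/m}$ except with probability $2e^{-L}$. The exceptional probabilities total at most $7J|\mD|e^{-L}=\gamma/2$. Summing over $j$ proves the lemma.
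\end{proof}

The variables $Y_J^{(k)}$ are defined for all streams, whether observed or not. By \eqref{ref}, except with probability $K2^{-J}\le\gamma/2$ they equal $0$ for all true nulls and $1$ for all false nulls. Let $\mB$ be the intersection of this event with that of Lemma~\ref{lem:audit}, so that $P(\mB)\ge1-\gamma$.

On $\mB$, applying any $\delta\in\mD$ to all streams gives $V/K\le\hat v+\eps$, $U/K\le\hat u+\eps$ and $|R/K-\hat r|\le\eps$. Hence $\mathrm{FDP}\le\bar x(\delta)$ and $\mathrm{FNP}\le\bar y(\delta)$. Reference test $J$ makes no error on $\mB$, so set $\bar x(\hat\delta)=\bar y(\hat\delta)=0$ when the constraints in Step~3 cannot be met. This proves \eqref{tail}. For the rate version,
\[
\mathrm{FDR}\le E\bar x(\hat\delta)+P(\mB^c)\le\alpha,
\]
and likewise $\mathrm{FNR}\le\beta$.\qed

\subsection*{Proof of Theorem~\ref{thm:opt}}

Write $\pi=\nu(Z=1)$, $e_1=v-\alpha r$ and $e_2=u-\beta(1-r)$. The constraints defining $\ct$ are $e_1\le0$ and $e_2\le0$. A \emph{mixture} of two tests chooses between them using $X_0$, and the vector $(t,v,u,r)$ is affine under mixing. If $\pi=0$ or $1$, then $\delta_A$ or $\delta_R$ has $t=x=y=0$ and both constants vanish. If $0<\pi<1$, then by \eqref{cost} some reference test $\delta^\circ$ has $t<\infty$, $e_1<0$ and $e_2<0$.

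\medskip\noindent\emph{Part (i).} For any test with $t<\infty$, the vector $(t,v,u,r)$ is a limit of such vectors for listed tests. To see this, truncate the test and approximate the finitely many events $\{\tau=n,D=d\}$ in probability by finite unions of rectangles. Then stop when one of the approximating events first occurs, or at the truncation point.

Fix $\eta>0$ and suppose that $0<\pi<1$. Mix a nearly optimal test with a small weight of $\delta^\circ$, and then approximate it. This gives a listed test with $e_1,e_2<0$ and $t<\ct+\eta$. It necessarily has $0<r<1$. Similarly, giving $\delta^\circ$ a small weight in a nearly optimal lottery makes both rate constraints strict, at a cost below $\cra+\eta$. In that lottery, replace tests with $r=0$ or $1$ by $\delta_A$ or $\delta_R$, and approximate the others by listed tests with $0<r<1$. If $\pi=0$ or $1$, use $\delta_A$ or $\delta_R$ alone. Call the resulting test or lottery the \emph{comparator}. Its tests are in the menu for large $K$.

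Both $J$ and $L$ are $O(\log K)$ and $\hat d_j\le1$, so $\eps$ is bounded by a deterministic sequence tending to zero. Apply Lemma~\ref{lem:audit}, \eqref{cost}, and Hoeffding's inequality for $\hat t$. Outside an audit event of probability $O(1/K)$, all of $\hat t,\hat v,\hat u,\hat r$ are within $o(1)$ of $t,v,u,r$, uniformly over the menu. Then $\bar x\to x$ and $\bar y\to y$ for the tests in the comparator, so it is feasible in Step~3. The conditional mean of $t(\hat\delta)$ given the audit is therefore at most the comparator's cost plus $o(1)$. On the exceptional event, $t(\hat\delta)$ is at most a power of $\log K$.

The unaudited streams are independent of $\hat\delta$, so they cost at most $K\,Et(\hat\delta)$. The audited streams cost at most $m(\log K+\sum_{j\le J}E_\nu T_j)=o(K)$. Letting $\eta\to0$ proves (i).

\medskip\noindent\emph{Part (ii).} Let $\ell(z,d)$ be a loss with $|\ell|\le b$, extended affinely to $z\in[0,1]$, and let $\mR(\ell)=\inf_\delta E_\nu[\tau+\ell(Z,D)]$. For one stream put $\mF_n=\sigma(X_1,\ldots,X_n)$, $p_n=\nu(Z=1\mid\mF_n)$, $g_n=\min_d\ell(p_n,d)$ and
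\[
W_n=\operatorname*{ess\,inf}_{\tau\ge n}E_\nu(\tau-n+g_\tau\mid\mF_n).
\]
By optimal stopping theory \citep[Chapter~4]{CRS}, $W_0=\mR(\ell)$ and $W_n=\min\{g_n,1+E_\nu(W_{n+1}\mid\mF_n)\}$. Thus $|W_n|\le b$, and
\[
a_n=1+E_\nu(W_{n+1}\mid\mF_n)-W_n\ge0
\]
measures the waste in taking observation $n+1$.

Let $\mF$ be the information available when a procedure stops, and let $D^{(k)}$ be its decisions. We use the following fact repeatedly. If the pairs are independent, then given the history at any step, or given $\mF$, they remain independent, and each has its conditional law given its own observed values. This holds because every sampling choice is a function of past observations and independent randomization.

\begin{lemma}\label{lem:bayes}
If the pairs are i.i.d.\ from $\nu$ and $EN<\infty$, then
\[
N+\sum_k\ell(Z^{(k)},D^{(k)})\ge K\mR(\ell)+\sum_k\sum_{n<N^{(k)}}a_n^{(k)}+M,
\]
where $EM=0$ and $EM^2\le4b^2(EN+K)$.
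\end{lemma}

\begin{proof}
Sum the identity $1+W_{n+1}-W_n=a_n+\{W_{n+1}-E_\nu(W_{n+1}\mid\mF_n)\}$ over all observations taken. In the order of sampling, the terms in braces are martingale differences bounded by $2b$. Their sum $M_1$ has mean zero and second moment at most $4b^2EN$. Next, $W^{(k)}_{N^{(k)}}\le\ell(p^{(k)}_{N^{(k)}},D^{(k)})$. Given $\mF$,
\[
M_2=\sum_k\{\ell(Z^{(k)},D^{(k)})-\ell(p^{(k)}_{N^{(k)}},D^{(k)})\}
\]
is a sum of independent centered terms bounded by $2b$. Take $M=M_1+M_2$.
\end{proof}

We may assume that $0<\pi<1$ and that $c_*=\liminf EN/K$ is finite. Pass to a subsequence along which $EN/K\to c_*$ and $(N,V,U,R)/K$ converges in law to a random vector $\mathbf z$. Its first coordinate satisfies $Et(\mathbf z)\le c_*$.

Let $\mC$ be the closure of the set of vectors $(t',v(\delta),u(\delta),r(\delta))$ with $t'\ge t(\delta)$. It is the epigraph of a nonnegative closed convex function with bounded domain. It is therefore the intersection, over rational $\lambda_1,\lambda_2,\lambda_3$, of the half-spaces
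\[
t+\lambda_1v+\lambda_2u+\lambda_3r\ge\mR(\ell),\qquad\ell(z,d)=\lambda_1d(1-z)+\lambda_2(1-d)z+\lambda_3d.
\]
In Lemma~\ref{lem:bayes}, $M/K\to0$ in probability. Hence $\mathbf z\in\mC$ almost surely.

If the failure probability tends to zero, then $e_1(\mathbf z)\le0$ and $e_2(\mathbf z)\le0$ almost surely. Approximate such a point by tests, and mix in a vanishing weight of $\delta^\circ$ to restore the constraints. This gives $t(\mathbf z)\ge\ct$ almost surely, so $c_*\ge\ct$.

Under rate control, lower semicontinuity of $x$ and $y$ gives $Ex(\mathbf z)\le\alpha$ and $Ey(\mathbf z)\le\beta$. At each point of $\mC$, the triple $(t,x,y)$ dominates a limit of triples of tests. If $0<r<1$ this follows from continuity. If $r=0$ or $1$, use $\delta_A$ or $\delta_R$ and the identity $u+r-v=\pi$. So the mean of $(t,x,y)(\mathbf z)$ lies in the closure of the convex set of points that dominate a lottery average. For every $\eta>0$ there is thus a lottery with averages at most $(c_*+\eta,\alpha+\eta,\beta+\eta)$. Giving $\delta^\circ$ a weight $O(\eta)$ makes it feasible, so $c_*\ge\cra$.\qed

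\subsection*{Proof of Corollary~\ref{cor:exch}}

If $ET_j=O(j^a)$, then $\sum_j\nu_\xi(Y_j\ne Z)$ and $\sum_jj^{-a-2}E(T_j\mid\xi)$ have finite means. Hence $\nu_\xi$ satisfies \eqref{cost} almost surely, and Theorem~\ref{thm:opt}(i) applies. For the converse, every subsequence has a further subsequence along which the conditional failure probability tends to zero almost surely. Apply Theorem~\ref{thm:opt}(ii) along it.\qed

\subsection*{Proof of Theorem~\ref{thm:price}}

Write $\nu=\nu_\pi$ and $c=c(\pi)$, and let $P$ and $E$ refer to independent copies of $\nu$. Since $\varrho=\int\sqrt{f_0f_1}<1$, Markov's inequality gives, under either hypothesis,
\begin{equation}\label{geom}
P(|\Lambda_n|<B)\le e^{B/2}\varrho^n\qquad(B>0).
\end{equation}
In particular $ET_j^2=O(j^2)$.

\begin{lemma}\label{lem:dual}
There are constants $b,B,C_0$, not depending on $\pi$, such that the following hold under \eqref{range}, with $\sigma=\inf\{n:|\Lambda_n|\ge B\}$.
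\begin{enumerate}[(a)]
\item There are $\lambda,\mu>0$ with $\lambda+\mu\le b$ such that $c=\mR(\ell)$ for
\[
\ell(z,d)=\lambda d(1-z-\alpha)+\mu(1-d)(z-\beta).
\]
\item For this loss, $a_\sigma\ge1/2$.
\item For $0<s\le\alpha\beta/4$, some test has $\tau\le\sigma$, $e_1\le-s$, $e_2\le-s$ and $t\le c+C_0s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta^\circ$ be reference test $j_0$, where $2^{-j_0}\le\alpha\beta/4$. Since $\beta<\pi<1-\alpha$, it has $e_1,e_2\le-\alpha\beta/2$. Let $t_0$ bound its expected sample size under both hypotheses. The attainable vectors $(t,e_1,e_2)$ form a convex set with a strictly feasible point. Lagrange duality therefore gives $\lambda,\mu\ge0$ with $c=\inf_\delta(t+\lambda e_1+\mu e_2)=\mR(\ell)$. Evaluating at $\delta^\circ$ gives $\lambda+\mu\le b:=2t_0/(\alpha\beta)$. Every test has $e_1+e_2\ge\omega_0P(\tau=0)-P(\tau>0)$, so $c>0$. Evaluating at $\delta_R$ and $\delta_A$ now shows that $\lambda,\mu>0$.

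For (b), the loss is least when $d=z$. Comparing with the choice of the more probable label gives
\[
E(W_{n+1}\mid\mF_n)\ge E\{\ell(Z,Z)\mid\mF_n\}\ge g_n-2b\min(p_n,1-p_n).
\]
Also $W_n\le g_n$ and $\min(p_\sigma,1-p_\sigma)\le e^{-B}/(\alpha\beta)$. So it suffices to take $B=\max\{j_0\log2,\ \log(4b/(\alpha\beta))\}$.

For (c), take a feasible test with $t\le c+s/2$. Lemma~\ref{lem:bayes} with $K=1$, together with (b), gives $P(\tau>\sigma)\le s$. After truncation at $\sigma$ the test has $e_1,e_2\le s$. Mix it with $\delta^\circ$, which stops by time $\sigma$, giving $\delta^\circ$ the weight $4s/(\alpha\beta)$.
\end{proof}

For a procedure with $EN<\infty$, let
\[
\mL=\sum_k\ell(Z^{(k)},D^{(k)})=\lambda(V-\alpha R)+\mu(U-\beta S),\qquad Q=\#\{k:N^{(k)}>\sigma^{(k)}\}.
\]
We have $|\mL|\le bK$, and $\mL>0$ implies failure. If $P(\text{failure})\le1/K$, then $E\max(\mL,0)\le b$, and Lemmas~\ref{lem:bayes} and \ref{lem:dual} give
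\begin{equation}\label{budget}
\tfrac12EQ+E|\mL|\le EN-Kc+2b.
\end{equation}

\noindent\emph{Part (i).} The lower bound follows from \eqref{budget}. For the upper bound, apply the test of Lemma~\ref{lem:dual}(c) to every stream, with $s=\sqrt{2\log(2K)/K}$. By Hoeffding's inequality, each of $V-\alpha R$ and $U-\beta S$ is positive with probability at most $1/(2K)$.

\medskip\noindent\emph{Part (ii).} As $\delta$ ranges over tests with $\tau\le\sigma$, its two error probabilities and two expected sample sizes range over a bounded subset of $\mathbb R^4$. Let $\mD$ consist of $\delta_A$, $\delta_R$ and $O(K^4)$ such tests that form a $1/K$-net of this set. Robustness follows from Theorem~\ref{thm:valid}.

Put $s_K=(K^{-1}\log K)^{1/3}$, so that $m=O(Ks_K)$ and $\sqrt{L/m}=O(s_K)$. All constants in this part are uniform in $\pi$. The expected cost of Step~1 is at most $mE\sigma+\sum_jm_jET_j=O(m)$.

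We have $E\hat d_j\le3\cdot2^{-j}$. By Bernstein's inequality and \eqref{geom}, outside an audit event of probability $O(1/K)$ the conclusion of Lemma~\ref{lem:audit} holds, and also
\[
\hat d_j\le6\cdot2^{-j}+2L/m_j\quad(j\in[J]),\qquad\max_{\delta\in\mD}|\hat t-t|=O(s_K).
\]
Since $\sum_jj^{3/2}2^{-j/2}<\infty$, it follows that
\[
\eps':=\eps+2^{-J}=O\big(\sqrt{L/m}+J^4L/m\big)=O(s_K),
\]
and $\hat r,\hat v,\hat u$ are within $\eps'$ of $r,v,u$. Apply Lemma~\ref{lem:dual}(c) with $s$ a large multiple of $s_K$. It shows that the menu contains a test with $e_1,e_2<-4\eps'$ and $t\le c+O(s_K)$. For this test,
\[
(\hat v+\eps)^+\le v+2\eps'<\alpha(r-2\eps')\le\alpha(\hat r-\eps),
\]
so $\bar x\le\alpha$, and likewise $\bar y\le\beta$. Hence $\hat\delta\in\mD$ and $t(\hat\delta)\le c+O(s_K)$. The unaudited streams are independent of the audit, so outside the exceptional event Step~4 contributes at most $Kc+O(Ks_K)$ to $EN$.

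On the exceptional event, Step~4 takes at most $\sum_k(\sigma^{(k)}+T_J^{(k)})$ observations. By the Cauchy--Schwarz inequality this contributes $O(\sqrt K\log K)$, which proves (ii).

\medskip\noindent\emph{Part (iii).} We first construct the couplings. In the next lemma $\sigma$ may be any finite stopping time.

\begin{lemma}\label{lem:couple}
Let $\kappa\in(0,1/2)$, $\mA=\{\kappa\le p_\sigma\le1-\kappa\}$ and $\eta=\nu(\mA^c)<1$. Put
\[
\pi'=E(p_\sigma\mid\mA),\qquad\phi=(\pi'-p_\sigma)1_\mA,\qquad\psi=\phi\,\frac{Z-p_\sigma}{p_\sigma(1-p_\sigma)}.
\]
Then $|\psi|\le1/\kappa$ and
\begin{equation}\label{psi}
E(\psi\mid\mF_\sigma)=0,\qquad E(Z\psi\mid\mF_\sigma)=\phi,\qquad E|p_\sigma+\phi-\pi|\le2\eta.
\end{equation}
For $-\kappa\le s\le1$, the measure $(1+s\psi)\,d\nu$ is a probability law. Let $P_s$ and $E_s$ refer to $K$ independent copies of it. If $\mathsf s$ is a random variable in $[-\kappa,1]$ with mean zero, then for every robust procedure the average of $P_{\mathsf s}(\text{failure})$ is at most $1/K$.
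\end{lemma}

\begin{proof}
The bound on $\psi$ and the two conditional means are immediate. The last part of \eqref{psi} follows from $|\pi'-\pi|\le\eta$. On $\mA$, the quantity $1+\psi$ equals $\pi'/p_\sigma$ if $Z=1$ and $(1-\pi')/(1-p_\sigma)$ if $Z=0$. Hence $1+s\psi\ge0$ for the stated $s$.

Since $E\phi=0$, we have $E(\psi\mid Z)=0$, so each of these laws gives $\{Z=1\}$ probability $\pi$. Draw $\mathsf s$ and then draw the pairs from $P_{\mathsf s}$. The labels are independent of $\mathsf s$. Given all the labels, the law of stream $k$ has density $1+(E\mathsf s)\psi=1$ with respect to $\nu(\cdot\mid Z=Z^{(k)})$. So each stream is exactly i.i.d.\ $f_0$ or i.i.d.\ $f_1$, according to its label. Robustness therefore applies conditionally on the labels.
\end{proof}

Fix a robust procedure and put $w=EN-Kc+2b+\sqrt K$. We may assume that $w\le Ks_K$, since otherwise (iii) holds. By \eqref{budget},
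\[
w\ge\sqrt K,\qquad EQ\le2w,\qquad E|\mL|\le w.
\]
Let $\omega=\min_d\ell(\pi,d)$, which is positive by \eqref{range} and Lemma~\ref{lem:dual}(a). Use Lemma~\ref{lem:couple} with the exit time $\sigma$ of Lemma~\ref{lem:dual}. Since $0<p_\sigma<1$ almost surely, we can fix $\kappa$ so that $\eta\le\omega/(32b)$. Set
\[
A=\max(8,2b)/\omega,\qquad s=Aw/K.
\]
Then $s\le As_K\le\kappa/2$ for large $K$. Taking $\mathsf s=\pm s$ with equal probabilities gives $P_s(\text{failure})\le2/K$.

\emph{The procedure gathers little information about $s$.} Let $\psi_k=E(\psi^{(k)}\mid\mF)$. This has mean zero, and by \eqref{psi} it vanishes when $N^{(k)}\le\sigma^{(k)}$. On $\mF$, the density of $P_s$ with respect to $P$ is $\prod_k(1+s\psi_k)$. Since $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$, the Kullback--Leibler divergence of the two laws on $\mF$ satisfies
\begin{equation}\label{KL}
\mathrm{KL}_\mF(P\,\|\,P_s)\le\frac{s^2}{\kappa^2}EQ\le\frac{2A^2w^3}{\kappa^2K^2}.
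\end{equation}

\emph{Yet it must distinguish $P$ from $P_s$.} Let $z_k=E(Z^{(k)}\mid\mF)$ and
\[
z_k'=E_s(Z^{(k)}\mid\mF)=\frac{z_k+sE(Z^{(k)}\psi^{(k)}\mid\mF)}{1+s\psi_k},
\]
and define $\zeta_k$ by $z_k'=(1-s)z_k+s\pi+\zeta_k$. When $N^{(k)}\le\sigma^{(k)}$, \eqref{psi} gives $\zeta_k=sE(p_\sigma^{(k)}+\phi^{(k)}-\pi\mid\mF)$. In all cases $|z_k'-z_k|\le2s/\kappa$, so $|\zeta_k|\le3s/\kappa$. Therefore
\[
E\sum_k|\zeta_k|\le2s\eta K+6sw/\kappa.
\]
The loss is affine in its first argument, with slope at most $b$ in absolute value. Since $s\omega K=A\omega w$,
\[
E_s(\mL\mid\mF)=\sum_k\ell(z_k',D^{(k)})\ge A\omega w-\Big\{|E(\mL\mid\mF)|+b\sum_k|\zeta_k|\Big\}.
\]
The $P$-mean of the term in braces is at most $w+A\omega w/16+6bsw/\kappa$, which is at most $A\omega w/4$ for large $K$. By Markov's inequality, the event
\[
\mB=\{E_s(\mL\mid\mF)\ge A\omega w/2\}\in\mF
\]
has $P(\mB)\ge1/2$.

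Under $P_s$ the labels are independent given $\mF$, so the conditional variance of $\mL$ is at most $Kb^2/4$. On $\mB$, Chebyshev's inequality and $w\ge\sqrt K$ give $P_s(\mL\le0\mid\mF)\le b^2/(A\omega)^2\le1/4$. Since $\mL>0$ implies failure, $P_s(\mB)\le3/K$. By the data processing inequality,
\[
\mathrm{KL}_\mF(P\,\|\,P_s)\ge P(\mB)\log\frac1{P_s(\mB)}-\log2\ge\frac12\log\frac K{12}.
\]
Together with \eqref{KL}, this gives $w^3\ge\kappa^2K^2\log(K/12)/(4A^2)$. Since $EN-Kc=w-O(\sqrt K)$, part (iii) follows.\qed

\subsection*{Proof of Theorem~\ref{thm:lock}}

Use Lemma~\ref{lem:couple} with the constant time $\sigma=\lfloor(\log K)/(4I)\rfloor$ and $\kappa=K^{-1/2}$. By the law of large numbers, $|\Lambda_\sigma|\le(1/4+o_P(1))\log K$, so $\eta\to0$. Let $\mathsf s$ equal $1$ with probability $\kappa/(1+\kappa)$ and $-\kappa$ otherwise. This gives $P_1(\text{failure})\le2K^{-1/2}$.

Let $Q=|\mI_{\sigma+1}|$. This is determined by the first $\sigma$ rounds, which by \eqref{psi} have the same law under $P_1$ as under $P$. Hence $E_1Q=EQ$. Under $P_1$, the posterior probability of $\{Z=1\}$ given $\mF_\sigma$ is $p_\sigma+\phi$. With $z_k'=E_1(Z^{(k)}\mid\mF)$, \eqref{psi} and Jensen's inequality therefore give
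\[
E_1\sum_k|z_k'-\pi|\le2\eta K+EQ.
\]
The variable $\mL_0=(V-\alpha R)+(U-\beta S)$ is at most $K$, and it is positive only on failure. Consequently
\begin{align*}
2\sqrt K\ge E_1\mL_0&=E_1\sum_k\{D^{(k)}(1-z_k'-\alpha)+(1-D^{(k)})(z_k'-\beta)\}\\
&\ge\omega_0K-2\eta K-EQ.
\end{align*}
Thus $EQ\ge(\omega_0-o(1))K$. The theorem follows from $EN\ge\sigma EQ$.\qed

\subsection*{Proof of Proposition~\ref{prop:lock}}

The test that takes one observation and rejects if it equals $1$ has $x=y=\alpha$. So $\cra(\nu_\pi)\le1$.

Let $P$ and $E$ refer to the independent model with $\pi=1/2$, in which the first observations are independent fair coins. Let $\mB_R$ and $\mB_A$ be the events that some hypothesis is rejected, or accepted, before round $2$. Now suppose that all nulls are true, and couple the first observations as follows. With probability $2\alpha$ they are independent fair coins, and otherwise they are all $0$. Later observations are independent. The marginal laws are correct, and the FDR is the probability of any rejection. Hence $2\alpha P(\mB_R)\le\alpha$. By symmetry, both $P(\mB_R)$ and $P(\mB_A)$ are at most $1/2$.

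By the same two configurations, the event $\mB_0$ that some decision precedes round $1$ has probability at most $2\alpha$. Counting the first two rounds,
\[
N\ge K+R1_{\mB_R^c}+S1_{\mB_A^c}-2K1_{\mB_0}.
\]
Let $K_1=\sum_kZ^{(k)}$. Then $R\ge K_1-U$ and $S\ge K-K_1-V$. Moreover $EU\le\alpha K$, $EV\le\alpha K$, and $K_1/K\to1/2$ in mean. Therefore $EN/K\ge1+\frac14+\frac14-2\alpha-4\alpha-o(1)$.\qed

\end{document}
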